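\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title{Worst Input Distributions for the Insphere Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arithmetic filter certifies the sign of a rounded determinant unless its
absolute value is below a threshold $V$. For the insphere test, the probability
of this event has been estimated for uniform points in a ball or a cube. We ask
which distribution is the worst. For four independent points in the plane with
a common square-integrable density $f$, the probability is asymptotic to
$L(f)V$ as $V\to0$, and we prove that $L(f)\le 4\pi^3\|f\|_2^4$. The constant is
optimal and is approached by truncations of $1/(1+|p|^2)$. In dimension
$\delta\ge3$ the relevant norm is that of $L^{\delta/(\delta-1)}$, and we
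determine the optimal constant within a factor $\sqrt{\delta+1}$ (within $8\%$
for $\delta=3$). The upper bounds hold for every $V$ at the cost of a factor
$\frac{\delta+2}{\delta+1}$. For uniform points in a convex body, with a
threshold equal to $\varepsilon$ times its volume times its squared diameter,
the probability is $\Theta(\varepsilon)$ for all shapes if $\delta\ge3$, but it
reaches $\Theta(\varepsilon\ln\frac1\varepsilon)$ for thin planar bodies.
\end{abstract}

\section{Introduction}

A Delaunay triangulation is correct only if the signs of its insphere
determinants are. Since exact arithmetic is slow, each determinant is first
computed in floating point, and the exact computation is run only when the
result is too close to zero. The cost of such a {\em filter} is governed by
$\Prob(|\Delta|\le V)$, where $\Delta$ is the determinant and $V$ is of the
order of the rounding error.

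This probability depends on the distribution of the input, which the designer
of a filter rarely knows. It is therefore natural to look for the least
favorable distribution. Some normalization is needed, because shrinking the
input makes every determinant small. We consider two: either we limit the
concentration of the density, or we scale the threshold with the domain.

Devillers and Preparata \cite{dp98} began the probabilistic study of filters,
with points uniformly distributed in the unit ball or cube of $\R^\delta$. In
\cite{dp99} they improved their bound for the insphere test to
$O(V\ln\frac1V)$ for $\delta\ge2$, and reported simulations that look linear
in $V$. (Their calculation fixes one point at the origin; here all $\delta+2$
points are random.) Gressman \cite{gressman} treats small determinants for
general measures, but for the insphere test the exponent of $V$ given by his
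criterion is at most $\delta/(\delta+2)$. Moriya \cite{moriya} gives a linear
estimate for the distance from a point to the circumsphere of the others, under
a nondegeneracy condition on the latter. Nearly collinear points, which
correspond to the orientation test, are studied in \cite{kendall,gj}. We know
of no work on the worst distribution for the insphere test.

Our conclusions, for $\delta\ge2$ and independent points, are the following. If
the points have a common density $f$, then $\Prob(|\Delta|\le V)/V$ has a limit
$L(f)\in(0,\infty]$ as $V\to0$, which we call the {\em failure rate}. The ratio
never exceeds $\frac{\delta+2}{\delta+1}L(f)$. In the plane,
\[
L(f)\le 4\pi^3\|f\|_2^4 ,
\]
the constant is optimal, and we find all the extremal functions. For
$\delta\ge3$ we prove $L(f)\le K_\delta\|f\|_{\delta/(\delta-1)}^{\delta+2}$
with an explicit $K_\delta$. Here we do not find the optimal constant, but
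$K_\delta$ exceeds it by a factor less than $\sqrt{\delta+1}$. The upper bounds
extend to points with different densities, and so apply to random perturbations
of an arbitrary input. Under the second normalization we find the order of the
failure probability for uniform points in any convex body. The shape is
irrelevant for $\delta\ge3$, while in the plane thin bodies cost a logarithmic
factor.

Several tools are borrowed. The factorization of $\Delta$ from which we start
is that of \cite{dp99}. The idea of relating a power of a Radon transform to an
integral over tuples of points is Drury's \cite{drury}. In general dimension we
combine the sharp inequalities of Christ \cite{christ} and Lieb \cite{lieb}.
Estimates for spherical means with unspecified constants go back to Strichartz
\cite{strichartz}, and we make no claim of novelty for the mere finiteness of
the constant in (\ref{upper}) below.

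\section{Analysis of the insphere test for arbitrary densities}

Throughout, $\delta\ge2$ and $n=\delta+2$. Densities, and the functions to
which integral transforms are applied, are nonnegative and Borel. We write
$\|f\|$ for the norm in $L^{\delta/(\delta-1)}(\R^\delta)$ and $s_j$ for the
area of the unit sphere $S^j$.

The insphere test evaluates the sign of the $n\times n$ determinant $\Delta$
whose rows are $(1,p_i,|p_i|^2)$, $0\le i\le\delta+1$. Let $J$ be the absolute
value of the determinant with rows $(1,p_i)$, $0\le i\le\delta$. If $J\neq0$,
the points $p_0,\ldots,p_\delta$ lie on a unique sphere $|p-c|^2=t$. Column
operations turn the last column of $\Delta$ into $|p_i-c|^2-t$, so that
\begin{equation}\label{factor}
|\Delta|=J\cdot\bigl|\,|p_{\delta+1}-c|^2-t\,\bigr| .
\end{equation}
We shall integrate over the sphere last. There are four steps:
\begin{enumerate}
\item Express the failure rate as an integral over all spheres;
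\item Bound this integral in the plane, by an elementary argument;
\item Bound it in every dimension;
\item Evaluate it for a density that is nearly the worst.
\end{enumerate}
Each step takes one subsection.

\subsection{Failure rate}

Let $\mu_{c,t}$ be the surface measure of the sphere $|p-c|^2=t$ divided by
$2\sqrt t$, so that $dp=d\mu_{c,t}\,dt$ for each fixed $c$. For a function $f$
put
\begin{equation}\label{defL}
u_f(c,t)=\int f\,d\mu_{c,t},\qquad
L(f)=2^{\delta+1}\int_{\R^\delta}\int_0^\infty u_f(c,t)^n\,dt\,dc ,
\end{equation}
with $u_f=0$ for $t\le0$. If $p$ has density $f$, then $u_f(c,\cdot)$ is the
density of $|p-c|^2$. We show that $L(f)$ is the failure rate.

Write $p_i=c+r\omega_i$ with $\omega_i\in S^{\delta-1}$. The spherical
Blaschke--Petkantschin formula \cite[Theorem 7.3.1]{sw} states that
\[
dp_0\cdots dp_\delta
=J\,r^{\delta^2-\delta-1}\,d\omega_0\cdots d\omega_\delta\,dr\,dc .
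\]
Since $d\mu_{c,t}=\frac12r^{\delta-2}d\omega$ and $dt=2r\,dr$, it reads
\begin{equation}\label{bp}
dp_0\cdots dp_\delta
=2^\delta J\;d\mu_{c,t}(p_0)\cdots d\mu_{c,t}(p_\delta)\,dt\,dc .
\end{equation}

Let the $p_i$ be independent with densities $f_i$, and let $u_i=u_{f_i}$.
Denote by $A_hu(c,t)$ the average of $u(c,\cdot)$ over $[t-h,t+h]$. By
(\ref{factor}), the probability of $|\Delta|\le V$ given $p_0,\ldots,p_\delta$
is $\frac{2V}{J}A_{V/J}u_{\delta+1}(c,t)$. On each sphere $J>0$ almost
everywhere, and the factor $1/J$ cancels against (\ref{bp}):
\begin{equation}\label{exact}
\frac{\Prob(|\Delta|\le V)}{V}
=2^{\delta+1}\iint\!\left(\int A_{V/J}u_{\delta+1}(c,t)
\prod_{i=0}^{\delta}f_i(p_i)\,d\mu_{c,t}(p_i)\right)dt\,dc .
\end{equation}

Let $u^*=\sup_{h>0}A_hu_{\delta+1}$. This function is at most the mean of the
two one-sided maximal functions in the variable $t$. Each one-sided maximal
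operator has norm at most $\frac{n}{n-1}$ on $L^n(\R)$ \cite{hl}, so
$\|u^*\|_n\le\frac n{n-1}\|u_{\delta+1}\|_n$. The inner integral in
(\ref{exact}) is at most $u_0\cdots u_\delta\,u^*$, and H\"older's inequality
gives, for every $V>0$,
\begin{equation}\label{allV}
\Prob(|\Delta|\le V)\le\frac{\delta+2}{\delta+1}\,V
\prod_{i=0}^{\delta+1}L(f_i)^{1/n}.
\end{equation}

By Lebesgue's differentiation theorem, $A_hu_{\delta+1}\to u_{\delta+1}$ for
almost every $(c,t)$ as $h\to0$. If all the $L(f_i)$ are finite, we may use
dominated convergence in (\ref{exact}), with majorant $u^*$. Thus
\begin{equation}\label{limit}
\lim_{V\to0}\frac{\Prob(|\Delta|\le V)}{V}
=2^{\delta+1}\iint u_0\cdots u_{\delta+1}\,dt\,dc
\le\prod_{i=0}^{\delta+1}L(f_i)^{1/n}.
\end{equation}
When all the $f_i$ equal $f$, the limit is $L(f)$. This remains true if
$L(f)=\infty$, by Fatou's lemma.

\subsection{Circles in the plane}

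Let $\delta=2$ and identify the plane with $\mathbb C$. Definition (\ref{defL})
becomes
\begin{equation}\label{planeL}
L(f)=\int_{\R^2}\int_0^\infty
\left(\int_0^{2\pi}f(c+re^{i\theta})\,d\theta\right)^4r\,dr\,dc .
\end{equation}

Consider first one circle and a function $\varphi\ge0$ on it. Put
$m_0=\int\varphi^2d\theta$ and $m_1=\int\varphi^2e^{i\theta}d\theta$. Suppose
that $0<m_0<\infty$, so that $a=m_1/m_0$ satisfies $|a|<1$. The weight
$w(\theta)=1-\mathrm{Re}(\bar ae^{i\theta})$ is positive, and
\[
\int\varphi^2w\,d\theta=m_0(1-|a|^2),\qquad
\int\frac{d\theta}{w}=\frac{2\pi}{\sqrt{1-|a|^2}} .
\]
By the Cauchy--Schwarz inequality, $(\int\varphi)^2$ is at most the product of
these two numbers. Squaring, we get
\begin{equation}\label{circle}
\left(\int\varphi\right)^4\le4\pi^2(m_0^2-|m_1|^2)
=4\pi^2\iint\varphi(\theta)^2\varphi(\theta+\psi)^2(1-\cos\psi)\,d\theta\,d\psi ,
\end{equation}
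which also holds if $m_0=0$. (This is a known case of the reversed
Hardy--Littlewood--Sobolev inequality \cite{dz}.)

If $f\in L^2$, then (\ref{circle}) applies to its restriction to almost every
circle. Fix $\psi\in(0,2\pi)$, and let $p=c+re^{i\theta}$ and
$p'=c+re^{i(\theta+\psi)}$. Since $p'-p=(e^{i\psi}-1)re^{i\theta}$, the map
$(c,r,\theta)\mapsto(p,p')$ is a bijection onto the pairs of distinct points,
and
\[
dp\,dp'=2(1-\cos\psi)\,r\,dr\,d\theta\,dc .
\]
The Jacobian is twice the kernel in (\ref{circle}). Therefore
\begin{equation}\label{plane}
L(f)\le4\pi^2\int_0^{2\pi}\frac12\iint f(p)^2f(p')^2\,dp\,dp'\,d\psi
=4\pi^3\|f\|_2^4 .
\end{equation}

\subsection{Spheres through a point}

In general dimension we single out one point and send it to infinity, so that
the spheres through it become hyperplanes. Let $Rg(\omega,\rho)$ be the
integral of $g$ over the hyperplane $q\cdot\omega=\rho$, and put
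\[
T(g)=\int_{S^{\delta-1}}\int_0^\infty Rg(\omega,\rho)^{\delta+1}\,d\rho\,d\omega .
\]
Expanding one factor $u_f$ in (\ref{defL}) gives
\[
L(f)=2^{\delta+1}\int f(p_0)\int u_f(c,|c-p_0|^2)^{\delta+1}\,dc\,dp_0 .
\]
Write $c=p_0+\omega/(2\rho)$, so that
$dc=2^{-\delta}\rho^{-\delta-1}d\rho\,d\omega$. The substitution
$p=p_0+q/|q|^2$ maps the hyperplane $q\cdot\omega=\rho$ onto the sphere through
$p_0$ with center $c$, and it multiplies areas by $|q|^{2-2\delta}$. The
diameter of this sphere is $1/\rho$. Hence
$u_f(c,|c-p_0|^2)=\rho\,Rg_{p_0}(\omega,\rho)$, and
\begin{equation}\label{pinned}
L(f)=2\int f(p_0)\,T(g_{p_0})\,dp_0,\qquad\mbox{where}\quad
g_{p_0}(q)=|q|^{2-2\delta}f\Bigl(p_0+\frac q{|q|^2}\Bigr).
\end{equation}

We use two published inequalities. To state their constants, let
\[
N(a)=\int_{\R^\delta}\frac{dp}{(1+|p|^2)^{a}}
=\pi^{\delta/2}\frac{\Gamma(a-\delta/2)}{\Gamma(a)}\qquad(a>\delta/2),
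\]
and recall that $N(\delta)=2^{-\delta}s_\delta$ and
$s_\delta=B(\frac12,\frac\delta2)s_{\delta-1}$, where $B$ is the beta function.

Christ \cite[Theorem 1.1]{christ} proved that
$T(g)/(\int g^{(\delta+1)/\delta})^\delta$ is maximized by
$g=(1+|q|^2)^{-\delta/2}$; he attributes the case $\delta=2$ to Baernstein and
Loss \cite{bl}. For this function $Rg=\frac12s_{\delta-1}(1+\rho^2)^{-1/2}$ and
$\int g^{(\delta+1)/\delta}=\frac12s_\delta$. So, for every $g$,
\begin{equation}\label{christ}
T(g)\le\tau_\delta\left(\int g^{(\delta+1)/\delta}\right)^{\delta},\qquad
\tau_\delta=\frac{s_{\delta-1}^{\delta+1}}{4s_\delta^{\delta-1}} .
\end{equation}
Lieb's sharp Hardy--Littlewood--Sobolev inequality \cite{lieb}, for the kernel
$|p|^{-2/\delta}$, states that
\begin{equation}\label{lieb}
\bigl\|\,|p|^{-2/\delta}*F\bigr\|_{\delta^2}\le H\,\|F\|_{\delta^2/(\delta^2-1)},
\qquad
H^\delta=\frac{N(\delta-1/\delta)^\delta}{N(\delta)^{\delta-2/\delta}} .
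\end{equation}
Equality holds only for the multiples of $(a^2+|p-b|^2)^{-(\delta-1/\delta)}$,
with $a>0$ and $b\in\R^\delta$.

Take $F=f^{(\delta+1)/\delta}$. Returning to the variable $p$, with
$dq=|p-p_0|^{-2\delta}dp$, we find
\[
\int g_{p_0}^{(\delta+1)/\delta}\,dq=\int F(p)\,|p-p_0|^{-2/\delta}\,dp=:G(p_0).
\]
We apply in turn (\ref{pinned}) with (\ref{christ}), H\"older's inequality, and
(\ref{lieb}):
\[
L(f)\le2\tau_\delta\int f\,G^\delta
\le2\tau_\delta\|f\|\,\|G\|_{\delta^2}^\delta
\le2\tau_\delta H^\delta\|f\|\,\|F\|_{\delta^2/(\delta^2-1)}^\delta .
\]
The last factor equals $\|f\|^{\delta+1}$. In conclusion,
\begin{equation}\label{upper}
L(f)\le K_\delta\|f\|^{n},\qquad
K_\delta=\frac{s_{\delta-1}^{\delta+1}\,N(\delta-1/\delta)^\delta}
{2\,s_\delta^{\delta-1}\,N(\delta)^{\delta-2/\delta}} .
\end{equation}
For $\delta=2$ we have $N(\frac32)=2\pi$ and $N(2)=\pi$. Thus $K_2=4\pi^3$,
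and we obtain a second proof of (\ref{plane}).

\subsection{A nearly worst density}

Let $f_*(p)=(1+|p|^2)^{1-\delta}$ and $a=1+|p_0|^2$. For this function,
\[
g_{p_0}(q)=(a|q|^2+2p_0\cdot q+1)^{1-\delta}=a^{\delta-1}f_*(aq+p_0).
\]
The functional $T$ is invariant under translation, and replacing $g(q)$ by
$g(aq)$ multiplies it by $a^{-\delta^2}$. Hence $T(g_{p_0})=T(f_*)/a$, and
(\ref{pinned}) gives $L(f_*)=2N(\delta)T(f_*)$. Moreover
\[
Rf_*=2^{1-\delta}s_{\delta-1}(1+\rho^2)^{(1-\delta)/2},\qquad
\|f_*\|^n=N(\delta)^{\delta+1-2/\delta}.
\]
It follows that
\begin{equation}\label{lower}
\frac{L(f_*)}{\|f_*\|^n}=k_\delta,\qquad
k_\delta=\frac{s_{\delta-1}^{\delta+2}\,B(\frac12,\frac{\delta^2}2-1)}
{2^{\delta^2-1}\,N(\delta)^{\delta-2/\delta}} .
\end{equation}
The ratio $L(f)/\|f\|^n$ is unchanged when $f$ is translated, dilated or
multiplied by a constant. For $\delta\ge3$ a multiple of $f_*$ is a probability
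density. For $\delta=2$ the function $f_*$ is not integrable, so we restrict it
to a large disk and normalize it. By monotone convergence, the ratio tends to
$k_2$ as the disk grows.

It remains to compare the two constants. From (\ref{upper}) and (\ref{lower}),
\[
\frac{K_\delta}{k_\delta}
=\frac14\left(\frac{N(\delta-1/\delta)}{N(\delta)}\right)^{\delta}
\frac{B(\frac12,\frac\delta2)}{B(\frac12,\frac{\delta^2}2-1)} .
\]
This equals $1$ for $\delta=2$. For $\delta\ge3$, Jensen's inequality for the
probability density $(1+|p|^2)^{-\delta}/N(\delta)$ gives
\[
\left(\frac{N(\delta-1/\delta)}{N(\delta)}\right)^{\delta}
\le\frac{N(\delta-1)}{N(\delta)}=\frac{2(\delta-1)}{\delta-2}\le4 .
\]
The log-convexity of $\Gamma$ gives
$\pi/x\le B(\frac12,x)^2\le\pi/(x-\frac12)$ for $x>\frac12$. Therefore
\begin{equation}\label{gap}
\frac{K_\delta}{k_\delta}\le\sqrt{\frac{\delta^2-2}{\delta-1}}<\sqrt{\delta+1}.
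\end{equation}

\section{Completing the analysis}

We now collect the results. The first one, from (\ref{allV}) and (\ref{limit}),
says that the best linear bound for a given density is essentially its failure
rate.

\begin{theorem}\label{th-rate}
Let $\delta\ge2$, and let the $\delta+2$ points be independent with a common
density $f$. Then, with values in $(0,\infty]$,
\[
L(f)=\lim_{V\to0}\frac{\Prob(|\Delta|\le V)}V
\le\sup_{V>0}\frac{\Prob(|\Delta|\le V)}V\le\frac{\delta+2}{\delta+1}\,L(f).
\]
\end{theorem}

Inserting (\ref{upper}) in (\ref{allV}) and (\ref{limit}), and using
(\ref{lower}) and (\ref{gap}), we obtain the bound for arbitrary densities.

\begin{theorem}\label{th-main}
Let $\delta\ge2$, and let the points be independent with densities
$f_0,\ldots,f_{\delta+1}\in L^{\delta/(\delta-1)}(\R^\delta)$. Then
\[
\lim_{V\to0}\frac{\Prob(|\Delta|\le V)}V\le K_\delta\prod_i\|f_i\|,\qquad
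\sup_{V>0}\frac{\Prob(|\Delta|\le V)}V
\le\frac{\delta+2}{\delta+1}\,K_\delta\prod_i\|f_i\| .
\]
Even for identical densities, neither bound holds with a constant smaller than
$k_\delta$. We have $k_2=K_2=4\pi^3$, and $k_\delta>K_\delta/\sqrt{\delta+1}$
for all $\delta$.
\end{theorem}

In the plane we can also identify the extremal functions. If $f\ne0$ gives
equality in (\ref{plane}), every step of the proof of (\ref{upper}) is an
equality. In particular $F=f^{3/2}$ is extremal in (\ref{lieb}), which
determines $f$. The converse follows from (\ref{lower}) and the invariance of
the ratio.

\begin{theorem}\label{th-plane}
Every nonnegative $f\in L^2(\R^2)$ satisfies $L(f)\le4\pi^3\|f\|_2^4$. Equality
holds if and only if, almost everywhere,
\[
f(p)=\frac{\lambda}{a^2+|p-b|^2}\qquad(\lambda\ge0,\ a>0,\ b\in\R^2).
\]
Among probability densities, the constant $4\pi^3$ is approached but not
attained.
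\end{theorem}

This theorem has a geometric reading. Measure lengths and areas in the
conformal metric $f(p)|dp|$, and let $\ell(c,r)$ be the length of the Euclidean
circle with center $c$ and radius $r$. By (\ref{planeL}), the inequality is
\[
\iint\ell(c,r)^4\,\frac{dr\,dc}{r^3}\le4\pi^3\,(\mbox{total area})^2 .
\]
The extremal metrics are those of round spheres in stereographic projection.

Approximate values for small $\delta$ are given below. The last column is the
coefficient of $V$ that Theorem~\ref{th-main} gives, for all $V$, when the
points are uniform in $[-1,1]^\delta$. In that case $\|f\|=\frac12$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\delta$ & $k_\delta$ & $K_\delta$ & $K_\delta/k_\delta$ & cube\\\hline
2 & $4\pi^3\simeq124$ & $4\pi^3$ & $1$ & $10.3$\\
3 & $146.1$ & $157.4$ & $1.08$ & $6.15$\\
4 & $216$ & $255$ & $1.18$ & $4.8$\\
5 & $319$ & $408$ & $1.28$ & $3.7$\\
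6 & $454$ & $623$ & $1.37$ & $2.8$\\
\hline
\end{tabular}
\end{center}

We do not know whether $k_\delta$ is the optimal limiting constant for
$\delta\ge3$. The only step of our proof that is not an equality for $f_*$ is
(\ref{christ}). Its extremal function has exponent $\delta/2$, while $f_*$ has
exponent $\delta-1$, and the two agree only in the plane.

The integrability assumption cannot be weakened to a smaller exponent. Sample
the unit ball by choosing a uniform radius and an independent uniform
direction. The density is proportional to $|p|^{1-\delta}$, so it belongs to
$L^r$ for all $1\le r<\delta/(\delta-1)$. Let $P_j(V)$ be the probability that
$|\Delta|\le V$ and that all points lie in the shell $2^{-j-1}<|p|\le2^{-j}$.
Theorem~\ref{th-rate}, applied to the outer shell, and the monotonicity of
$P_0$ give a $\kappa>0$ such that $P_0(V)\ge\kappa V$ for $V\le1$. Since
$\Delta$ is homogeneous of degree $n$, we have
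$P_j(V)=2^{-jn}P_0(2^{jn}V)\ge\kappa V$ whenever $2^{jn}V\le1$. Summing over
$j$,
\[
\Prob(|\Delta|\le V)\ge\frac\kappa n\,V\log_2\frac1V\qquad(V\le1).
\]

\section{Analysis of thin domains}

Let the points now be independent and uniform in a convex body $\Omega$ with
volume $|\Omega|$, diameter $D$ and minimal width $w$. We take the threshold
$V=\varepsilon|\Omega|D^2$. For an axis-parallel box, $|\Omega|D^2$ is of the
order of the product of the magnitudes of the columns of the determinant, once
one point is translated to the origin. Filters that scale their error bound
with the data use thresholds of this form \cite{mp}. In this section, the
constants implied by $\lesssim$, $\gtrsim$ and $\Theta$ depend only on
$\delta$.

By John's theorem, after a rigid motion $\Omega$ lies between a box
$\prod[-a_i,a_i]$, with $a_1\ge\cdots\ge a_\delta$, and the same box scaled by
$\delta^{-3/2}$. Thus $a_1=\Theta(D)$, $a_\delta=\Theta(w)$ and
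$\prod a_i=\Theta(|\Omega|)$. Write a point of the box as
$(a_1y_1,\ldots,a_\delta y_\delta)$, and put
\[
b_i=a_i^2/a_1^2,\qquad Q_b(y)=\sum b_iy_i^2 .
\]
Then $\Delta=a_1^2(\prod a_i)\Delta_b$, where $\Delta_b$ has rows
$(1,y,Q_b(y))$. Let $P_b(\varepsilon)$ be the probability that
$|\Delta_b|\le\varepsilon$ for uniform points in $[-1,1]^\delta$. We compare
the uniform density on $\Omega$ with those on the two boxes. This bounds the
probability we seek above and below by $P_b$, up to constant factors in its
value and in its argument. It suffices therefore to estimate $P_b(\varepsilon)$
for $0<\varepsilon\le1$.

\subsection{Upper bound}

For $\gamma\in\R^\delta$, let $v_\gamma$ be the density of
$Q_b(y)-\gamma\cdot y$. With $\gamma_i=2a_ic_i/a_1^2$ we have
$|p-c|^2=a_1^2(Q_b(y)-\gamma\cdot y)+|c|^2$. By (\ref{defL}), the failure rate
of the box is $2(a_1^2\prod a_i)^{-1}\int\|v_\gamma\|_n^n\,d\gamma$. So
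(\ref{allV}) gives
\begin{equation}\label{box}
P_b(\varepsilon)\le3\varepsilon\int_{\R^\delta}\|v_\gamma\|_n^n\,d\gamma .
\end{equation}

We have $v_\gamma=v_1*\cdots*v_\delta$, where $v_i$ is the density of
$b_iy_i^2-\gamma_iy_i$. Put $\eta_i=b_i+|\gamma_i|$. The support of $v_i$ has
length at most $2\eta_i$. If $|\gamma_i|\ge4b_i$, then $v_i\le1/|\gamma_i|$.
Otherwise $b_i>\eta_i/5$, and $v_i(t)\le\frac12(b_i|t-t_i|)^{-1/2}$ with
$t_i=-\gamma_i^2/(4b_i)$. In both cases the set $\{v_i>s\}$ has measure
$\lesssim\min(\eta_i,\,\eta_i^{-1}s^{-2})$.

Since $\eta_1\ge1$, the function $v_1$ is uniformly bounded in weak $L^2$.
Define $r\in(1,2)$ by $\frac1r=\frac12+\frac1n$. Integrating the bound on the
level sets gives $\|v_i\|_r\lesssim\eta_i^{1/r-1}$. Convolution with a
probability density does not increase the norm, so the weak form of Young's
inequality yields, for every $i\ge2$,
\[
\|v_\gamma\|_n^n\le\|v_1*v_i\|_n^n\lesssim\|v_i\|_r^n
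\lesssim\eta_i^{-\delta/2}.
\]
We use this for $\gamma\in[-4,4]^\delta$. Outside that cube
$\|v_\gamma\|_n^n\le\|v_\gamma\|_\infty^{\delta+1}
\le(\max|\gamma_i|)^{-\delta-1}$, which is integrable. Writing
$\gamma'=(\gamma_2,\ldots,\gamma_\delta)$, we deduce from (\ref{box}) that
\[
P_b(\varepsilon)\lesssim\varepsilon+\varepsilon
\int_{[-4,4]^{\delta-1}}\frac{d\gamma'}{(b_2+|\gamma'|)^{\delta/2}}
\qquad\mbox{for all }\varepsilon>0 .
\]
For $\delta\ge3$ the integral is bounded, because $\delta/2<\delta-1$. For
$\delta=2$ it is $O(\ln(2/b_2))$.

Suppose finally that $\delta=2$ and $b_2<\varepsilon\le1$. Replacing $b_2$ by
$\varepsilon$ changes $\Delta_b$ by at most $24\varepsilon$, so
$P_b(\varepsilon)\le P_{(1,\varepsilon)}(25\varepsilon)$. In the plane,
therefore,
\begin{equation}\label{thin}
P_b(\varepsilon)\lesssim\varepsilon\ln\frac{2}{\max(b_2,\varepsilon)} .
\end{equation}

\subsection{Lower bound}

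Fix all the points but the first two, and write these two as $m+z$ and $m-z$.
With probability $\gtrsim1$ we have $m\in[-\frac12,\frac12]^\delta$ and
$|z|\le\frac12$. On this event, given $m$ and $|z|$, the direction of $z$ is
uniform. Exchanging the two rows shows that $\Delta_b$ is odd in $z$. Hence it
vanishes somewhere on every great circle of directions. Its Lipschitz constant
on the cube is bounded uniformly for $b\in[0,1]^\delta$, so
$|\Delta_b|\le\varepsilon$ on a fraction $\gtrsim\varepsilon$ of each such
circle. Averaging over the circles gives
\begin{equation}\label{odd}
\Prob(|\Delta_b|\le\varepsilon\mid\mbox{all points but the first two})
\gtrsim\varepsilon\qquad(0<\varepsilon\le1).
\end{equation}
This settles the case $\delta\ge3$.

Let $\delta=2$. For $j\ge0$ put $\eta=2^{-j}$, and cut $[-1,1]$ into $1/\eta$
intervals $I$ of length $2\eta$. Let $E_I$ be the event that all four abscissae
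lie in $I$ and the last two lie in different halves of $I$. It has probability
$\eta^4/2$. The events $E_I$, over all $j$ and $I$, are disjoint, because the
last two abscissae determine $I$.

If the abscissae are rescaled from $I$ to $[-1,1]$, column operations turn
$\Delta_{(1,b_2)}$ into $\eta^3\Delta_{(1,b_2/\eta^2)}$. When $b_2\le\eta^2$ and
$\varepsilon\le\eta^3$, inequality (\ref{odd}) then gives
\[
\Prob(E_I\mbox{ and }|\Delta_b|\le\varepsilon)
\gtrsim\eta^4\cdot\frac{\varepsilon}{\eta^3}=\eta\varepsilon .
\]
So each $j$ with $2^{-3j}\ge\max(b_2,\varepsilon)$ contributes
$\gtrsim\varepsilon$ to $P_b(\varepsilon)$, and the sum over $j$ matches
(\ref{thin}). Since $b_2=\Theta(w^2/D^2)$ in the plane, we have proved the
following.

\begin{theorem}\label{th-thin}
For independent uniform points in a convex body $\Omega\subset\R^\delta$, and
for $0<\varepsilon\le1$,
\[
\Prob\bigl(|\Delta|\le\varepsilon|\Omega|D^2\bigr)=
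\begin{cases}
\Theta\Bigl(\varepsilon\ln\bigl(2\min(\frac Dw,\frac1\varepsilon)\bigr)\Bigr)
 &\mbox{if }\delta=2,\\[4pt]
\Theta(\varepsilon)&\mbox{if }\delta\ge3,
\end{cases}
\]
with constants depending only on $\delta$.
\end{theorem}

\section{Example: \normalsize 3D insphere test on perturbed input}

Consider five independent points in $[0,1]^3$ whose densities, possibly
different, are bounded by $M$. Then $\int f_i^{3/2}\le M^{1/2}$, that is,
$\|f_i\|\le M^{1/3}$.

Suppose that the computed determinant differs from $\Delta$ by at most $E$, the
rounding of the entries included. The filter accepts the sign when the computed
value exceeds $E$ in absolute value. It can therefore fail only if
$|\Delta|\le2E$. As $K_3<157.5$, Theorem~\ref{th-main} gives
\[
\Prob(\mbox{failure})\le\frac54\,K_3\cdot2E\,M^{5/3}<394\,E\,M^{5/3}.
\]
Subtracting one point from the others leaves a $4\times4$ determinant in
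coordinates that lie in $[-1,1]$. For that expression in double precision,
\cite{dp99} gives the value $E=129\cdot2^{-51}$, with which our bound is less
than $2.3\cdot10^{-11}M^{5/3}$.

No relation between the five densities is required. The estimate thus covers an
arbitrary input whose points are moved at random, as in controlled perturbation
\cite{mos}. A uniform displacement in a cube of side $\eta$ has $M=\eta^{-3}$.

\begin{quote}
{\bf Claim:} \em
Let five points be chosen independently and uniformly in five arbitrary cubes
of side $\eta$ inside $[0,1]^3$. If their insphere determinant is evaluated
with absolute error at most $E$, the filter with threshold $E$ fails with
probability less than $394\,E/\eta^5$.
\end{quote}

\end{document}
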